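\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mom}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\bf Sparse Random Multipliers for Gaussian Elimination\\
with No Pivoting: Band Matrices\\ and Matrices with Small Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense random multiplier is likely to make {\em Gaussian elimination with no
pivoting} and {\em block Gaussian elimination}\footnote{We abbreviate these to
{\em GENP} and {\em BGE}.} numerically safe for any well-conditioned input, but it
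destroys sparsity. We construct sparse random orthogonal multipliers that depend
only on the zero pattern. They apply to band matrices, and to matrices that have
small separators and a bounded number of nonzeros in each row and column. For every
real nonsingular input with such a pattern, the multiplier, the pre-processed matrix
and its LU factors have $O(\Phi)$ nonzeros. With probability at least $1-\delta$,
the spectral norms of the Schur complements grow, in exact arithmetic, by a factor
$O(\Phi\log^2(2n/\delta)/\delta)$, whatever the condition number of the input.
Here $\Phi=nb$ for bandwidth $b$, $\Phi=n\log n$ for planar patterns, and
$\Phi=n^{4/3}$ for three-dimensional grids. Pre-processing and elimination take
$O(nb^2)$, $O(n^{3/2})$ and $O(n^2)$ flops, respectively. For band matrices, and for
every block class to which our main theorem applies, the growth bound is optimal up
to its logarithmic factor among all oblivious real orthogonal pre-multipliers,
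including dense ones. Our bound on the inverses of the leading blocks has one more
factor of the condition number than the bound for dense multipliers, and we prove
that band orthogonal multipliers cannot avoid it. Deterministic augmentation removes
the restriction on the number of nonzeros per row and column, at the price of a
polynomial factor in the condition number.
\end{abstract}

\section{Introduction}\label{sintr}

\subsection{Pivoting, random multipliers, and sparsity}

In sparse Gaussian elimination, pivoting makes the positions of the nonzeros in the
factors depend on numerical values. The data structures and the communication
pattern then cannot be fixed in advance as simply as for Cholesky factorization in
a nested dissection order \cite{G73}, \cite{LRT79}. Static pivoting \cite{LD98}
avoids this difficulty, but it is a heuristic.

For dense matrices, random multipliers are a provable alternative to pivoting.
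Following \cite{PQY15}, Pan and Zhao \cite[Theorem 4.3 and Corollary 4.1]{PZ15}
proved that GENP applied to $FA$, for a Gaussian matrix $F$, is {\em safe} with
probability 1 for every nonsingular $A$, and is likely to be {\em numerically safe}
for every well-conditioned $A$. These two terms mean that all square leading blocks
are nonsingular and well-conditioned, respectively. Demmel, Grigori and Rusciano
\cite{DGR19} bounded the growth factor for two-sided Haar orthogonal multipliers.
Urschel \cite{U26} proved that one Haar multiplier gives entrywise growth
$O(n^{3/2}\sqrt{\log n}/\delta)$ with probability $1-\delta$, and that the exponent
$3/2$ is optimal for dense inputs.

In all these results the pre-processed matrix is dense, even for a tridiagonal $A$,
so GENP needs order $n^2$ storage and $n^3$ flops. A faster way of applying a dense
multiplier, such as a full butterfly transform \cite{P95}, \cite{PT22}, does not
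change this. Baboulin, Li and Rouet \cite{BLR14} investigated butterflies in sparse
solvers, with particular attention to fill. Pan and Zhao list consistency with the
structure of the input among the desirable properties of a multiplier, and they
warn that a sparse multiplier may leave a sparse input with singular leading blocks
\cite[Sections 6.1 and 4.4]{PZ15}. We know of no earlier multiplier that provably
gives both numerical safety and the cost of a sparse factorization.

\subsection{Contribution: universal multipliers that preserve sparsity}

Let $S_k$ be the Schur complement left by $k$ steps of GENP applied to an
$n\times n$ matrix $B$, with $S_0=B$. We measure growth in the spectral norm,
$$\rho(B)=\max_{0\le k<n}\|S_k\|/\|B\|,$$
and put $\rho(B)=\infty$ if GENP breaks down.

Our main result, Theorem \ref{thmain}, concerns matrices whose rows fall into blocks
of sizes $m_t$, arranged in a tree of bounded degree. Each column must meet only one
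block or two adjacent blocks, and block $t$ must share at most $m_t/8$ columns with
its neighbors. Write $\Phi_\beta=\sum_tm_t^\beta$. We construct a column permutation
$P$ and a random orthogonal matrix $F$. Both are {\em oblivious}, that is,
independent of the values of the entries. For every nonsingular $A$ of this shape,
the matrices $F$ and $FAP$ and the LU factors of $FAP$ have $O(\Phi_2)$ nonzeros and
are computed in $O(\Phi_3)$ flops, and
\begin{equation}\label{eqintro}
\rho(FAP)=O\big(\Phi_2\log^2(2n/\delta)/\delta\big)
\quad\mbox{with probability at least }1-\delta.
\end{equation}
Thus one quantity bounds both the storage and the growth. The matrix $FAP$ is formed
explicitly and can be passed to any sparse LU code with a fixed pivot order.
Section \ref{sfam} gives the following orders of magnitude.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Pattern & $\Phi_2$ (storage, growth) & $\Phi_3$ (flops)\\ \hline
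dense & $n^2$ & $n^3$\\
bandwidth $b$ & $nb$ & $nb^2$\\
row graph of treewidth less than $w$ & $nw$ & $nw^2$\\
planar & $n\log n$ & $n^{3/2}$\\
three-dimensional grid & $n^{4/3}$ & $n^2$\\ \hline
\end{tabular}
\end{center}

The last three lines assume a bounded number of nonzeros in each row and column.
The flop counts do not include the symbolic work of finding the blocks.

\subsection{Contribution: matching lower bounds}

Fix any such block shape with all $m_t\ge2$, and let $\delta\le1/4$. We prove that
for every oblivious choice of a real orthogonal $F$, sparse or dense, and of a
permutation $P$, some orthogonal input of this shape has
$\rho(FAP)\ge c\,\Phi_2/\delta$ with probability at least $\delta$. For bandwidth $b$
we obtain the lower bound $c\,nb/\delta$. Hence only the logarithmic factor in
(\ref{eqintro}) can be improved. By comparison, a dense Haar multiplier gives
$\rho\ge cn^2$ with constant probability even for $A=I$.

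For a well-conditioned input, (\ref{eqintro}) implies numerical safety in the sense
of \cite{PZ15}. The resulting bound on the inverses of the leading blocks is
proportional to $\kappa(A)\|A^{-1}\|$, whereas the bound of \cite{PZ15} is
proportional to $\|A^{-1}\|$. We prove that this loss cannot be avoided by an
orthogonal pre-multiplier with a zero in its lower left corner, and in particular
by a band one.

\subsection{Scope of the results and sources of the techniques}

As in \cite{PZ15} and \cite{U26}, our estimates refer to exact arithmetic. The factor
$\rho$ bounds the product $|L||U|$ that governs the backward error, but not the
entries of $L$ alone. We have not optimized the constants. Sparse QR factorization
\cite{GH80} is a stable alternative of the same order of cost, and we claim no
advantage over it. Our results concern what pre-processing can achieve for GENP.

Our bookkeeping of rows along a tree follows the static structures of \cite{GH80}
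and \cite{GN87}. Postponing columns to the parent node is an oblivious form of the
delayed pivots of \cite{DR83}. Blockwise randomization of dense matrices was
suggested in \cite[Remark 4.3]{PZ15}. The new ingredients are the overlap of two
random layers and the estimate in Section \ref{sloc}, which shows that growth does
not accumulate along the tree.

\subsection{Organization of the paper}

Section \ref{sdef} collects definitions and estimates for random subspaces.
Section \ref{smult} defines the multiplier, and Section \ref{smain} proves the main
theorem. Section \ref{sfam} applies it to classes of sparse patterns.
Section \ref{slow} contains the lower bounds, and Section \ref{saug} treats
augmentation. Section \ref{sconc} lists open questions.

\section{Basic definitions and preliminary results}\label{sdef}

\subsection{General matrices: Schur complements and projectors}

All matrices are real. We write $\|M\|$, $\|M\|_F$, $M^+$, $\kappa(M)$ and $M_{k,k}$
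for the spectral norm, Frobenius norm, pseudo inverse, condition number and
$k\times k$ leading block of $M$. For a set $\Omega$ of indices, $\R^\Omega$ is the
corresponding coordinate subspace. $\Pi_{\mathcal X}$ is the orthogonal projector
onto a subspace $\mathcal X$, and $\ominus$ denotes the orthogonal complement. The
letters $C$ and $c$ denote positive constants that may change from line to line.

Let $B=FA$, with $F$ orthogonal and $A$ nonsingular. Let $\mathcal V_k$ be the span
of the first $k$ columns of $A$, and $\mathcal K_k$ the span of the last $n-k$ rows
of $F$. The block $B_{k,k}$ is nonsingular if and only if these two subspaces are
complementary. In that case let $\Psi_k$ be the projector onto $\mathcal K_k$ along
$\mathcal V_k$. Then
\begin{equation}\label{eqpsi}
F\Psi_kA=\diag(O_{k,k},S_k),\qquad \|S_k\|=\|\Psi_kA\|.
\end{equation}

If $B^{-1}$ has blocks $E_{ij}$, $i,j=1,2$, with $E_{11}$ of order $k$, then
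$E_{22}^{-1}=S_k$ and $B_{k,k}^{-1}=E_{11}-E_{12}S_kE_{21}$. Furthermore, if $B=LU$,
then the $k$th column of $L$ times the $k$th row of $U$ equals $S_{k-1}-S_k$, both
padded with zeros. Taking absolute values of the entries does not change the norm of
a rank-one matrix. Therefore
\begin{equation}\label{eqcons}
\|B_{k,k}^{-1}\|\le\big(1+\rho(B)\kappa(A)\big)\|A^{-1}\|,\qquad
\big\|\,|L||U|\,\big\|\le2n\rho(B)\|A\|.
\end{equation}
See \cite[Theorem 9.3]{H02} for the role of $|L||U|$ in error analysis.

\subsection{Random matrices: fractional moments}

A {\em Gaussian} matrix has independent standard normal entries. The range of a
Gaussian matrix is called a {\em uniform} subspace. We write $\gamma$ for a standard
normal variable and $\chi_k$ for the norm of a Gaussian vector in $\R^k$. We use two
known estimates for a Gaussian $d\times y$ matrix $G$.
\begin{enumerate}
\item $\E\|G\|\le\sqrt d+\sqrt y$, and $\|G\|>\sqrt d+\sqrt y+x$ with probability at
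most $\exp(-x^2/2)$ \cite[Section II]{DS01}.
\item $\E\|G^+\|\le e\sqrt d/(d-y)$ if $y\ge2$ and $d-y\ge2$
\cite[Proposition 10.2]{HMT11}.
\end{enumerate}

Many of our random variables have no mean. For $\lambda\ge2$ and $X\ge0$ we therefore
write
$$p=1-1/\lambda,\qquad \mom{X}=(\E X^p)^{1/p}.$$
This functional is multiplicative for independent variables, and
$\mom{X+Y}^p\le\mom X^p+\mom Y^p$. Since $|\gamma|\le x$ with probability at most
$x$, we have $\E|\gamma|^{-p}\le\lambda$. Also $\E\chi_k^{-1}\le C/\sqrt k$ for
$k\ge2$. Hence
\begin{equation}\label{eqchi}
\mom{1/\chi_k}\le C\lambda/\sqrt k\quad\mbox{for all }k\ge1.
\end{equation}

The next lemma uses a random test vector, as in \cite{SST06}.

\begin{lemma}\label{lerot}
Suppose that a random matrix $T$ with $r$ rows has the same distribution as $QT$ for
every orthogonal $Q$. Then $\mom{\|T\|_F}\le C\sqrt r\,\mom{\|e_1^TT\|}$.
\end{lemma}

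\begin{proof}
Let $\xi\in\R^r$ be Gaussian and independent of $T$. By invariance,
$\E\|\xi^TT\|^p\le r^{p/2}\,\E\|e_1^TT\|^p$. Given $T\ne0$, the ratio
$\|\xi^TT\|^2/\|T\|_F^2$ is a convex combination of squares of standard normal
variables. Concavity of $x^{p/2}$ gives
$\E\|\xi^TT\|^p\ge\E|\gamma|^p\;\E\|T\|_F^p$.
\end{proof}

\subsection{Norms of random projectors}

The following lemma is a Frobenius norm version of the calculation in
\cite[Lemma 2.1]{U26}.

\begin{lemma}\label{leone}
Let $\Theta$ be the projector of $\R^m$ onto a uniform subspace of dimension $i\ge1$
along a fixed subspace of dimension $m-i$. Then $\Theta$ exists almost surely, and
$\mom{\|\Theta M\|_F}\le C\lambda\sqrt m\,\|M\|_F$ for every fixed matrix $M$.
\end{lemma}

\begin{proof}
Let the fixed subspace be spanned by the last $m-i$ coordinates. Write the uniform
subspace as the range of a Gaussian matrix with a square upper block $G_1$ and a
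lower block $G_2$. Let $M_1$ consist of the first $i$ rows of $M$. Then $\Theta M$
has the blocks $M_1$ and $G_2T$, where $T=G_1^{-1}M_1$.

The first row of $G_1^{-1}$ is distributed as $u^T/\gamma$, with $u$ a uniform unit
vector independent of $\gamma$. Since $\E\|u^TM_1\|^2=\|M_1\|_F^2/i$, Lemma
\ref{lerot} and (\ref{eqchi}) give $\mom{\|T\|_F}\le C\lambda\|M\|_F$. Finally,
$\E(\|G_2T\|_F^2\mid T)\le m\|T\|_F^2$.
\end{proof}

\begin{lemma}\label{leover}
Let $\mathcal N$ be a uniform $d$-dimensional subspace of $\R^m$. Let $Y$ be a fixed
$m\times y$ matrix with orthonormal columns, $1\le y\le d$. Then $\Pi_{\mathcal N}Y$
has rank $y$ almost surely, and

(i) $\mom{\|(\Pi_{\mathcal N}Y)^+\|_F}\le C\lambda m/\sqrt{1+d-y}$,

(ii) $\E\|(\Pi_{\mathcal N}Y)^+\|\le C$ if $d-y\ge\max\{2,m/4\}$.
\end{lemma}

\begin{proof}
By invariance we may fix $\mathcal N$ as the span of the first $d$ coordinates and
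put $Y=G(G^TG)^{-1/2}$. Here $G$ is Gaussian, with an upper $d\times y$ block $G_1$
and a lower block $G_2$. The nonzero singular values of $(\Pi_{\mathcal N}Y)^+$ are
those of $GG_1^+$. Hence the two norms are at most $\sqrt y+\|G_2G_1^+\|_F$ and
$1+\|G_2\|\,\|G_1^+\|$, respectively.

The norm of the first row of $G_1^+$ is distributed as $1/\chi_{1+d-y}$. Lemma
\ref{lerot} gives $\mom{\|G_1^+\|_F}\le C\lambda\sqrt{y/(1+d-y)}$. Multiplication by
$G_2$ costs at most a factor $\sqrt m$, and $y(1+d-y)\le m^2$. This proves (i).
Claim (ii) follows from the two known estimates above, or from
$\E\chi_d^{-1}\le C/\sqrt d$ if $y=1$.
\end{proof}

\begin{lemma}\label{letwo}
Let $\mathcal E\subseteq\mathcal M$ and $\mathcal V$ be fixed subspaces of a
Euclidean space. Suppose that $\mathcal V+\mathcal E$ is the whole space,
$\dim\mathcal M\le m$, and $\mathcal V$ has codimension $d+i$. Let $\mathcal K$ be
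spanned by $d$ standard Gaussian vectors of $\mathcal E$ and $i$ standard Gaussian
vectors of $\mathcal M$, all independent. Then the projector $\Psi$ onto $\mathcal K$
along $\mathcal V$ exists almost surely, and
$\mom{\|\Psi\Pi_{\mathcal E}\|}\le C\lambda^{3/2}m$.
\end{lemma}

\begin{proof}
We may assume that $d+i\ge1$. Let the columns of $Y$ be a basis of
$\mathcal V^\perp$. By assumption $\Pi_{\mathcal E}Y$ has full column rank, and so
$d+i\le m$. Let $G$ have the random vectors $g_l$ as its columns. The columns of
$H=Y^TG$ are independent nondegenerate Gaussian vectors. Thus $H$ is almost surely
nonsingular, and $\Psi\Pi_{\mathcal E}=GT$ for $T=H^{-1}Y^T\Pi_{\mathcal E}$.

Row $l$ of $H^{-1}$ is $u^T/(u^TY^Tg_l)$, where $u$ is a unit normal to the other
columns of $H$. Given $u$, the denominator is a centered normal variable with
standard deviation at least $\|\Pi_{\mathcal E}Yu\|$. So the norm of row $l$ of $T$
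is stochastically at most $1/|\gamma|$.

Multiplying either group of columns of $G$ on the right by an orthogonal matrix
preserves the distribution of $G$. Hence Lemma \ref{lerot} applies separately to the
first $d$ and the last $i$ rows of $T$. We apply it with $2\lambda$ in place of
$\lambda$ and obtain $(\E\|T\|_F^{p'})^{1/p'}\le C\lambda\sqrt m$ for
$p'=1-1/(2\lambda)$.

Define $p''$ by $1/p=1/p'+1/p''$. Then $p''\le2\lambda$, and the tail bound for
Gaussian norms gives $(\E\|G\|^{p''})^{1/p''}\le C\sqrt{m\lambda}$. H\"older's
inequality completes the proof.
\end{proof}

\section{Tree Partitions and Generation of the Multiplier}\label{smult}

\subsection{Thick tree partitions}

\begin{definition}\label{deftree}
A {\em tree partition} of order $n$ consists of
\begin{itemize}
\item a rooted tree with at most $q\ge1$ children at each node,
\item a partition of the $n$ row indices into sets $\Omega_t$ of sizes $m_t\ge1$, one
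for each node $t$, and
\item an assignment of each of the $n$ column indices to a node or an edge.
\end{itemize}
A column assigned to a node is {\em private} to it. A column assigned to an edge is
{\em shared} by its two ends. A matrix is {\em compatible} with the partition if the
private columns of $t$ vanish outside $\Omega_t$, and the columns shared by $s$ and
$t$ vanish outside $\Omega_s\cup\Omega_t$. The partition is {\em thick} if each node
$t$ shares at most $m_t/8$ columns in total. We write $\Phi_\beta=\sum_tm_t^\beta$.
\end{definition}

We consider only partitions that admit a nonsingular compatible matrix. In this
section and the next, the partition is thick and the constants may depend on $q$.
The letter $s$ ranges over the children of $t$, and $\hat t$ is the parent of $t$.
We put $w_t=m_t+\sum_sm_s$, so that $\sum_tw_t^\beta\le C\Phi_\beta$ for $\beta=2,3$.

\subsection{The order of the columns}

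The rows $\Omega_t$ of a nonsingular matrix are independent, so $t$ has at least
$7m_t/8$ private columns. Call $h_t=\lfloor m_t/2\rfloor$ of them {\em delayed},
except at the root, where $h_t=0$. The {\em group} $\Gamma_t$ consists of the
following columns, in this order.
\begin{enumerate}
\item The delayed columns of the children of $t$. They are taken in rounds, each
round using one column from every child that has any left.
\item The columns that $t$ shares with its children.
\item The private columns of $t$ that are not delayed.
\end{enumerate}
The permutation $P$ lists the groups in a postorder of the tree.

Let $R_t$ and $J_t$ be the unions of the row sets and of the groups over the subtree
rooted at $t$. Put $d_t=|R_t|-|J_t|$. The columns $J_t$ and the $h_t$ delayed columns
of $t$ vanish outside $R_t$. The only other columns that can meet $R_t$ are those
shared by $t$ and $\hat t$. Independence of the columns and of the rows therefore
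gives
\begin{equation}\label{eqd}
h_t\le d_t\le h_t+m_t/8\le5m_t/8.
\end{equation}
At the root $d_t=0$, and at every node $|\Gamma_t|=m_t-d_t+\sum_sd_s\le w_t$.

\subsection{Two random layers}

{\bf First layer.} Independently for each $t$, choose a uniform $d_t$-dimensional
subspace $\mathcal N_t$ of $\R^{\Omega_t}$. Put
$$\mathcal W_t=\R^{\Omega_t}\ominus\mathcal N_t,\qquad
\mathcal P_t=\mathcal W_t\oplus\bigoplus_s\mathcal N_s.$$
The spaces $\mathcal P_t$ are mutually orthogonal, they span $\R^n$, and
$\dim\mathcal P_t=|\Gamma_t|$.

\medskip\noindent
{\bf Second layer.} Independently for each $t$, choose a uniformly distributed
orthonormal basis of $\mathcal P_t$. These bases, listed in the same postorder, are
the rows of $F$.

\medskip
Up to permutations, $F$ is the product of two block diagonal matrices with
independent Haar orthogonal blocks of orders $|\Gamma_t|$ and $m_t$. Each block can
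be generated by orthogonalizing a Gaussian matrix.

\section{Multiplicative Pre-processing for Sparse GENP and BGE}\label{smain}

\subsection{Safety, numerical safety, and cost}

\begin{theorem}\label{thmain}
Given a thick tree partition, define $F$ and $P$ as in Section \ref{smult}. Let $A$
be any nonsingular compatible matrix, and put $B=FAP$. Let $0<\delta<1$ and
$\lambda=2+\ln(n/\delta)$. Then, with constants that depend only on $q$,

(i) all square leading blocks of $B$ are nonsingular with probability 1;

(ii) $F$, $B$ and the LU factors of $B$ have $O(\Phi_2)$ nonzeros, in positions known
in advance, and are computed from $A$ and $O(\Phi_2)$ Gaussian variables in
$O(\Phi_3)$ flops;

(iii) with probability at least $1-\delta$,
$$\rho(B)\le\frac{C\lambda^2\Phi_2}{\delta}\quad\mbox{and}\quad
\max_k\|B_{k,k}^{-1}\|\le\frac{C\lambda^2\Phi_2}{\delta}\,\kappa(A)\,\|A^{-1}\|.$$
\end{theorem}

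\begin{remark}
The pivot blocks and Schur complements of BGE are submatrices of the matrices $S_k$.
The inverses of its pivot blocks are submatrices of the matrices $B_{k,k}^{-1}$.
Hence the theorem also covers BGE.
\end{remark}

\begin{remark}
For a tree with one node, $F$ is a Haar matrix. Lemma \ref{letwo} with
$\mathcal E=\R^n$ then bounds $\|\Psi_k\|$ itself. Since
$\|B_{k,k}^{-1}\|\le(1+\|\Psi_k\|)\|A^{-1}\|$, the factor $\kappa(A)$ is not needed
in this case, in agreement with \cite{PZ15}.
\end{remark}

In the rest of this section we assume that $P=I$ and $\|A\|=1$.

\subsection{A single elimination step}\label{sloc}

Fix a node $t$ and an integer $j$ with $1\le j\le|\Gamma_t|$. Put $i=|\Gamma_t|-j$.
Let $\mathcal V\subseteq\R^{R_t}$ be the span of the columns $J_t\setminus\Gamma_t$
and the first $j$ columns of $\Gamma_t$. It has codimension $d_t+i$ in $\R^{R_t}$.
Let $\mathcal U$ be the span of the last $i$ basis vectors of $\mathcal P_t$. Given
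the first layer, $\mathcal U$ is a uniform subspace of $\mathcal P_t$.

Let $\Psi_{t,j}$ be the projector of $\R^{R_t}$ onto $\mathcal N_t\oplus\mathcal U$
along $\mathcal V$. Let $A_{R_t}$ consist of the rows $R_t$ of $A$, and put
$\zeta_{t,j}=\|\Psi_{t,j}A_{R_t}\|$.

\begin{lemma}\label{lestep}
The projector $\Psi_{t,j}$ exists almost surely, and
$\mom{\zeta_{t,j}}\le C\lambda^2w_t^{3/2}/\sqrt j$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{t,j}$. Suppose that a subspace $\mathcal X\subseteq\R^{R_t}$
contains all columns of $A_{R_t}$ other than those that define $\mathcal V$. Since
$A_{R_t}$ has full row rank and $\Psi$ annihilates $\mathcal V$,
\begin{equation}\label{eqwin}
\mathcal V+\mathcal X=\R^{R_t}\quad\mbox{and}\quad
\zeta_{t,j}\le\|\Psi\Pi_{\mathcal X}\|.
\end{equation}

{\bf Case 1: the first $j$ columns include parts 1 and 2 of $\Gamma_t$.}
We can take $\mathcal X=\R^{\Omega_t}$. Condition on the spaces $\mathcal N_s$, and
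put
$$\mathcal M=\R^{\Omega_t}\oplus\bigoplus_s\mathcal N_s=\mathcal N_t\oplus\mathcal P_t.$$
Then $\mathcal N_t\oplus\mathcal U$ is distributed as the span of $d_t$ Gaussian
vectors of $\R^{\Omega_t}$ and $i$ Gaussian vectors of $\mathcal M$. Lemma
\ref{letwo} gives $\mom{\zeta_{t,j}}\le C\lambda^{3/2}w_t$. This suffices, because
$j\le w_t$.

\medskip
{\bf Case 2: all other $j$.} Now $i\ge1$, and we take
$\mathcal X=\R^{\Omega_t}\oplus\bigoplus_s\R^{\Omega_s}$.

\medskip
{\em Step 1: factoring out $\mathcal N_t$.}
Among the columns that define $\mathcal V$, only those of part 2 of $\Gamma_t$ meet
$\Omega_t$. Hence the $\Omega_t$-components of the vectors of $\mathcal V$ form a
nonrandom space $\mathcal Q$ of dimension at most $m_t/8$. Let $\mu\ge0$ be the least
number such that $\|x\|\le\mu\|\Pi_{\mathcal W_t}x\|$ for all $x\in\mathcal Q$.

The space $\mathcal W_t$ is uniform, and by (\ref{eqd}) its dimension is at least
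$3m_t/8$. If $\mathcal Q\ne0$, then $m_t\ge8$. So Lemma \ref{leover}(ii) gives
$\E\mu\le C$. Notice that $\mu$ depends only on $\mathcal N_t$.

Let $\Pi'$ be the orthogonal projector onto
$\mathcal R'=\R^{R_t}\ominus\mathcal N_t$. Then
\begin{equation}\label{eqlift}
\|\Pi_{\mathcal N_t}v\|\le\mu\|\Pi'v\|\quad\mbox{for all }v\in\mathcal V.
\end{equation}
Thus $\Pi'$ is injective on $\mathcal V$, and $\mathcal V'=\Pi'\mathcal V$ has
codimension $i$ in $\mathcal R'$. Put
$\mathcal E=\Pi'\mathcal X=\mathcal W_t\oplus\bigoplus_s\R^{\Omega_s}$. By
(\ref{eqwin}), $\mathcal V'+\mathcal E=\mathcal R'$.

Step 3 will show that the projector $\Psi'$ of $\mathcal R'$ onto $\mathcal U$ along
$\mathcal V'$ exists almost surely. For $a\in\R^{R_t}$, write
$\Pi'a=\Psi'\Pi'a+\Pi'v$ with $v\in\mathcal V$. Then
$a-v\in\mathcal N_t\oplus\mathcal U$. By a dimension count $\Psi$ exists, and
$$\Psi a=a-v=\Psi'\Pi'a+\Pi_{\mathcal N_t}a-\Pi_{\mathcal N_t}v.$$
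By (\ref{eqlift}), $\|\Psi a\|\le(1+\mu)(\|a\|+\|\Psi'\Pi'a\|)$. Consequently
\begin{equation}\label{eqred}
\zeta_{t,j}\le(1+\mu)\big(1+\|\Psi'\Pi_{\mathcal E}\|\big).
\end{equation}

{\em Step 2: the contribution of the children.}
Since $\mathcal V'+\mathcal E=\mathcal R'$, the map $\Pi_{\mathcal E}$ is injective on
$\mathcal R'\ominus\mathcal V'$. Choose a basis matrix $Y$ of the latter space such
that $\tilde Y=\Pi_{\mathcal E}Y$ has orthonormal columns. The $i$ columns of $Y$ lie
in $\mathcal R'$, so they are also orthogonal to $\mathcal V$.

Let $j_s$ be the number of delayed columns of the child $s$ among the first $j$
columns of $\Gamma_t$. These $j_s$ columns and the columns $J_s$ are independent and
lie in $\R^{R_s}$. Their orthogonal complement in $\R^{R_s}$ has dimension $d_s-j_s$.
Let $\mathcal Y_s$ be the projection of this complement onto $\R^{\Omega_s}$. The
space $\mathcal Y_s$ is nonrandom, $\dim\mathcal Y_s\le d_s-j_s$, and
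$${\rm range}(\tilde Y)\subseteq\mathcal W_t\oplus\bigoplus_s\mathcal Y_s.$$

Let $Y_s$ be an orthonormal basis matrix of $\mathcal Y_s$. Put
$\tau_s=\|(\Pi_{\mathcal N_s}Y_s)^+\|_F$, or $\tau_s=0$ if $\mathcal Y_s=0$. This
variable depends only on $\mathcal N_s$. The delayed columns are taken in rounds, so
$j_s\ge\min\{h_s,\lfloor j/q\rfloor\}$ and $1+j_s\ge\min\{m_s/2,\,j/q\}$. Lemma
\ref{leover}(i) and the inequality $j\le w_t$ give
\begin{equation}\label{eqtau}
\mom{\tau_s}\le C\lambda m_s/\sqrt{1+j_s}\le C\lambda w_t/\sqrt j.
\end{equation}

Put $T=\Pi_{\mathcal P_t}Y=\Pi_{\mathcal P_t}\tilde Y$. The matrix $T^TT$ is a
compression of the block diagonal matrix whose blocks are the identity on
$\mathcal W_t$ and the matrices $Y_s^T\Pi_{\mathcal N_s}Y_s$. These blocks are almost
surely positive definite. By eigenvalue interlacing, compression of a positive
definite matrix does not increase the trace of its inverse. Hence $T$ has rank $i$,
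and
\begin{equation}\label{eqT}
\|T^+\|_F\le\sqrt{m_t}+\sum_s\tau_s.
\end{equation}

{\em Step 3: the second layer.}
Condition on the first layer, which fixes $T$. Let $X$ be a basis matrix of the
uniform subspace $\mathcal U$ of $\mathcal P_t$. Then $Y^TX=T^TX$ is almost surely
nonsingular, and so $\Psi'=X(T^TX)^{-1}Y^T$ exists. The matrix
$\Theta=X(T^TX)^{-1}T^T$ projects $\mathcal P_t$ onto $\mathcal U$ along a fixed
subspace, and
$$\Psi'\Pi_{\mathcal E}=\Theta\,(T^+)^T\,\tilde Y^T.$$
Apply Lemma \ref{leone} in $\mathcal P_t$ with $M=(T^+)^T$, and then average over the
first layer. By (\ref{eqred}) and (\ref{eqT}),
$$\mom{\zeta_{t,j}}\le C\lambda\sqrt{w_t}\,
\Big\langle(1+\mu)\Big(\sqrt{m_t}+\sum_s\tau_s\Big)\Big\rangle.$$
The variable $\mu$ is independent of the $\tau_s$. The bounds $\E\mu\le C$ and
(\ref{eqtau}) complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}}

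Let the $k$th column be the $j$th column of $\Gamma_t$. The nodes that precede $t$
are its descendants, together with the full subtrees rooted at certain nodes $r$.
These nodes $r$ are siblings of $t$ or of its ancestors. The sets $R_r$ and $R_t$ are
disjoint. The rows of $F$ that belong to the subtree of $r$ span
$\R^{R_r}\ominus\mathcal N_r$, and the columns $J_r$ lie in $\R^{R_r}$. Therefore
$$\Psi_k=\Big(\bigoplus_r\Psi_{r,|\Gamma_r|}\Big)\oplus\Psi_{t,j}\oplus I,$$
where $I$ acts on the remaining coordinates. By Lemma \ref{lestep} this projector
exists almost surely, which proves (i).

The matrix $\Psi_{r,|\Gamma_r|}A_{R_r}$ vanishes outside the columns
$\Gamma_{\hat r}$, and at most $q$ of the nodes $r$ have the same parent. Let $\zeta$
be the maximum of all $n$ variables $\zeta_{t,j}$. Then (\ref{eqpsi}) gives
$\|S_k\|\le1+(1+\sqrt q)\zeta$.

By Lemma \ref{lestep},
$$M:=\sum_{t,j}\mom{\zeta_{t,j}}\le C\lambda^2\sum_tw_t^2\le C\lambda^2\Phi_2.$$
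Markov's inequality and concavity of $x^p$ yield
$${\rm Probability}\{\zeta>x\}\le\sum_{t,j}\big(\mom{\zeta_{t,j}}/x\big)^p
\le n^{1/\lambda}(M/x)^p\le e\,(M/x)^p.$$
For $x=e^2M/\delta$ the right side equals $\delta\,e^{-1+2/\lambda}\delta^{-1/\lambda}$,
which is at most $\delta$. This proves the first bound in (iii). The second follows
from (\ref{eqcons}).

It remains to prove (ii). The $|\Gamma_t|$ rows of $F$ that belong to $t$ are
supported on $\Omega_t\cup\bigcup_s\Omega_s$, a set of size $w_t$. The rows
$\Omega_t$ of $A$ vanish outside $\Gamma_t\cup\Gamma_{\hat t}$. So the block $(t,r)$
of $B$ can be nonzero only if $r=t$ or $r$ is adjacent to $t$. In a postorder,
elimination of $\Gamma_t$ changes only the blocks with both indices in
$\{t,\hat t\}$, and thus creates no new nonzero block. The work associated with $t$
involves a bounded number of dense blocks of dimensions at most $w_t+w_{\hat t}$.
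Summing the squares and the cubes of these dimensions proves (ii). \qed

\section{Patterns that Have Small Thick Tree Partitions}\label{sfam}

\subsection{Band matrices}

Suppose that $a_{ij}=0$ for $|i-j|>b$, where $1\le b<n$. Cut the rows into
consecutive blocks of sizes between $32b$ and $64b$, or use one block if $n<32b$.
Arrange the blocks in a path rooted at the last one. A column meets at most two
consecutive blocks, and at most $2b$ columns cross each cut. So the partition is
thick. If we delay the last private columns of each block, then we can take $P=I$.

\begin{corollary}\label{coband}
For matrices of bandwidth $b$, Theorem \ref{thmain} holds with $\Phi_2=O(nb)$,
$\Phi_3=O(nb^2)$, $P=I$, and a multiplier $F$ of bandwidth $O(b)$.
\end{corollary}

\subsection{Patterns with small separators}

The {\em row graph} of a pattern joins two rows if they have a nonzero position in a
common column. A {\em tree decomposition} of a graph assigns sets of vertices, called
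bags, to the nodes of a tree. Every edge must lie in a bag, and the bags that contain
a given vertex must form a nonempty subtree. The {\em treewidth} is less than $\tau$
if there is such a decomposition with bags of at most $\tau$ vertices. By repeating
bags we can make the tree binary. We use two standard properties of a graph of
treewidth less than an integer $\tau$.

\medskip\noindent
{\bf (a)} {\em Let the vertices have nonnegative weights of total at most 2, and let
$g\ge1$ be an integer. After deletion of a set $Z$ of at most $2g\tau$ vertices, the
rest splits into at most $2g+1$ mutually nonadjacent parts of weight at most $2/g$
each.}

Indeed, repeatedly choose a deepest node whose subtree covers remaining vertices of
weight more than $1/g$. Add its bag to $Z$ and discard the vertices covered by that
subtree. This happens at most $2g$ times. The components left by deleting $Z$ have
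weight at most $1/g$ each, and we group them greedily.

\medskip\noindent
{\bf (b)} {\em If the graph has at least $x\ge1$ vertices, then it has a vertex set
$H$ with $x\le|H|\le2x+\tau$ in which at most $\tau$ vertices have neighbors outside
$H$.}

Indeed, take the vertices covered by a deepest subtree that covers at least $x$
vertices. Only those in its top bag can have outside neighbors.

\medskip
The next proof adapts the recursion for tree-partitions of graphs in \cite{DO95} and
\cite{W09}. We add padding to obtain thickness, and we estimate sums of powers of the
block sizes.

\begin{theorem}\label{thsep}
Suppose that a pattern has at most $\Delta$ nonzero positions in each row and column.
Suppose that every $m$-vertex subgraph of its row graph has treewidth less than
$\tau(m)$. Then the pattern is compatible with a thick tree partition in which $q$
depends only on $\Delta$, and

(i) if $\tau(m)=w$, then $\Phi_2=O(nw)$ and $\Phi_3=O(nw^2)$;

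(ii) if $\tau(m)=\lceil c_0m^\alpha\rceil$ with $1/2\le\alpha<1$, then
$\Phi_3=O(n^{3\alpha})$, while $\Phi_2=O(n\log n)$ for $\alpha=1/2$ and
$\Phi_2=O(n^{2\alpha})$ for $\alpha>1/2$.

\noindent The constants depend only on $\Delta$, $c_0$ and $\alpha$.
\end{theorem}

\begin{proof}
The row graph has degree at most $D=\Delta^2$. Put $g=12D^3$. We process pairs
$(X,Y)$ of vertex sets, where $Y\subseteq X$ contains every vertex of $X$ that has a
neighbor outside $X$. Initially $X$ is the set of all rows and $Y$ is empty. For a
given pair write
$$\tau=\tau(|X|),\qquad z=(2g+1)\tau,\qquad x=8\Delta(|Y|+z).$$
Call the pair {\em terminal} if $|X|<x$. If the initial pair is terminal, then
$n\le C\tau(n)$ and a single block suffices.

For a nonterminal pair, spread one unit of weight evenly over $X$, and another over
$Y$ if $Y$ is nonempty. Apply (a) and (b) to the subgraph on $X$, and create the block
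$\Omega=Y\cup Z\cup H$. At most $|Y|+z$ of its rows have neighbors outside it. So it
shares at most $\Delta(|Y|+z)=x/8\le|\Omega|/8$ columns.

Remove $\Omega$ from the parts given by (a), and let $X_s$ be the nonempty sets that
remain. Let $Y_s$ consist of the vertices of $X_s$ adjacent to $\Omega$. All neighbors
of $X_s$ lie in $X_s\cup\Omega$, and $|X_s|\le|X|/2$. If $(X_s,Y_s)$ is terminal, add
$X_s$ to $\Omega$; this creates no new shared column. Otherwise process this pair as
a child.

Adjacent rows now lie in the same block or in adjacent blocks. The rows that meet one
column form a clique, so they lie in one block or in two adjacent blocks. We have
obtained a thick tree partition with $q=2g+1$.

To estimate the sizes, observe that
$$|Y_s|\le D(2|Y|/g+z),\qquad \sum_s|Y_s|\le D(|Y|+z).$$
In particular $|\Omega|\le C(|Y|+\tau)$, even after the terminal sets have been added.
Let $\beta\in\{2,3\}$. If $z\le|Y|/g$, then
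$\sum_s|Y_s|^\beta\le(6D^3/g)|Y|^\beta=|Y|^\beta/2$. Otherwise this sum is at most
$C\tau^\beta$. Summing over the nodes $t$ gives
$\sum_t|Y_t|^\beta\le C\sum_t\tau(|X_t|)^\beta$, and hence
$$\Phi_\beta\le C\sum_t\tau(|X_t|)^\beta.$$
The sets $X_t$ with $2^{l-1}<|X_t|\le2^l$ are disjoint, so there are at most $2n/2^l$
of them. Summation over $l$ proves (ii). It also proves (i), because in that case
every nonterminal pair has $|X|\ge w$.
\end{proof}

The {\em graph of a pattern} joins $i$ and $j$ if $(i,j)$ or $(j,i)$ is a nonzero
position.

\begin{corollary}\label{coplan}
Let the number of nonzeros in each row and column be bounded. If the graph of the
pattern is planar, then Theorem \ref{thmain} holds with $\Phi_2=O(n\log n)$ and
$\Phi_3=O(n^{3/2})$. If it is a subgraph of the three-dimensional grid, then the
theorem holds with $\Phi_2=O(n^{4/3})$ and $\Phi_3=O(n^2)$.
\end{corollary}

\begin{proof}
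The $m$-vertex subgraphs have balanced separators of size $O(m^\alpha)$, and hence
treewidth $O(m^\alpha)$. Here $\alpha=1/2$ in the planar case \cite{LT79} and
$\alpha=2/3$ for the grid \cite{MTTV97}. Given a set $X$ of rows, take a tree
decomposition of the subgraph induced by $X$ and its neighbors. Enlarge each bag by
the neighbors of its vertices, and then intersect it with $X$. The result is a tree
decomposition of the row graph on $X$, with bags of size $O(|X|^\alpha)$. Now apply
Theorem \ref{thsep}.
\end{proof}

\section{Lower Bounds for Oblivious Multipliers}\label{slow}

\subsection{The growth bound is optimal up to its logarithmic factor}

For dense inputs and entrywise growth, a lower bound of the following kind is due to
Urschel \cite{U26}.

\begin{theorem}\label{thlow}
Let positive integers $m_t$ sum to $n$, and put $\Phi'=\sum_tm_t(m_t-1)$. Let
$0<\delta\le1/4$. For every random pair of an orthogonal matrix $F$ and a permutation
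matrix $P$, there is an orthogonal block diagonal matrix $A$, with blocks of orders
$m_t$, such that
$${\rm Probability}\{\rho(FAP)\ge c\,\Phi'/\delta\}\ge\delta.$$
Here $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
By Fubini's theorem it suffices to prove the inequality for fixed $F$ and $P$ and a
random $A$ with independent Haar blocks. Each leading minor of $FAP$ vanishes with
probability 0 or 1. Indeed, it is analytic in the blocks, and changes of sign of the
columns preserve its zero set and permute the connected components transitively. We
may therefore assume that GENP almost surely does not break down. By (\ref{eqpsi}),
$\rho(FAP)=\max_k\|\Psi_k\|$.

Let $a$ be column $k+1$ of $AP$, let $f^T$ be row $k+1$ of $F$, and put
$y=\Psi_k^Tf$. Then
\begin{equation}\label{eqjump}
\Psi_k-\Psi_{k+1}=\frac{(\Psi_ka)\,y^T}{y^Ta}.
\end{equation}
Suppose that $a$ belongs to a block with row set $\Omega$ of size $m\ge2$, and that
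$j$ columns of this block precede it. Call the step {\em central} if
$\lfloor m/4\rfloor\le j<\lfloor m/2\rfloor$. The block has at least $m/5$ central
steps.

Consider a central step. Given the first $k$ columns, $a$ is uniform on the unit
sphere of the orthogonal complement $\mathcal U$ of those $j$ columns in $\R^\Omega$.
Here $\dim\mathcal U\ge m/2+1$. Choose a unit vector $z\in\mathcal U$ such that
$\Pi_{\mathcal U}y$ is a multiple of $z$, and put $\mathcal U'=\mathcal U\ominus z$.

\medskip
{\em Claim.} For an absolute constant $c_1>0$, the event
$\mathcal A_k=\{\|\Psi_k\Pi_{\mathcal U'}\|_F\ge c_1m\}$ has probability at least
$3/4$.

\medskip
For $m<8$ this holds because $\|\Psi_ku\|\ge\|u\|$ whenever $u\perp\mathcal V_k$. Let
$m\ge8$, so that $j\ge\max\{2,m/8\}$. The compression $\Theta$ of $\Psi_k$ to
$\R^\Omega$ is a projector. Its kernel is the span of the $j$ earlier columns of the
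block. Its range is $\R^\Omega\cap(\mathcal K_k+\mathcal V'')$, where $\mathcal V''$
is spanned by the earlier columns of the other blocks.

Condition on the other blocks. Then the range of $\Theta$ is fixed and its kernel is
uniform. So in suitable orthonormal coordinates $-\Theta$ has a submatrix
$T=G_2G_1^{-1}$, where $G_1$ and $G_2$ are independent Gaussian matrices of sizes
$j\times j$ and $(m-j)\times j$. The difference $\Theta-\Theta\Pi_{\mathcal U'}$ has
rank at most one. Hence $\|\Psi_k\Pi_{\mathcal U'}\|_F\ge\eta:=\|T-T_1\|_F$, where
$T_1$ is the best rank-one approximation of $T$.

The columns of $T-T_1$ are exchangeable. So, with probability at least $0.9$, its
first two columns have Frobenius norm at most $\eta\sqrt{20/j}$. In that case the
first two columns of $T$ have second singular value at most $\eta\sqrt{20/j}$.

These two columns equal $(G_2Q)G_0^{-1}$. Here $Q$ is an orthonormal basis of the
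kernel of the last $j-2$ rows of $G_1$, and $G_0$ is the product of its first two
rows with $Q$. Both $G_2Q$ and the $2\times2$ matrix $G_0$ are Gaussian. So the same
singular value is at least $c\sqrt m$ with probability at least $0.9$. Thus
$\eta\ge cm$ with probability at least $0.8$, which proves the claim.

\medskip
Condition on the first $k$ columns, and suppose that $\mathcal A_k$ holds. Write
$a=\theta z+\sqrt{1-\theta^2}\,a'$, where $a'$ is uniform on the unit sphere of
$\mathcal U'$ and independent of $\theta$. Then $|y^Ta|\le|\theta|\,\|y\|$. The density
of $\theta$ is at least $c\sqrt m$ on the interval $|\theta|\le1/\sqrt m$.

We have $\E\|\Psi_ka'\|^2\ge c_1^2m$ and
$\E\|\Psi_ka'\|^4\le3(\E\|\Psi_ka'\|^2)^2$. By the Paley--Zygmund inequality,
$\|\Psi_ka'\|\ge c\sqrt m$ with probability at least $c$. By the symmetry
$a'\to-a'$, the same holds for $\|\Psi_ka\|$, with a smaller $c$, for each $\theta$ in
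the above interval. Now (\ref{eqjump}) shows that, for every $x>0$, the event
$\|\Psi_k-\Psi_{k+1}\|\ge2x$ has conditional probability at least
$c_2\min\{1,m/x\}$, for an absolute $c_2>0$.

This event implies $\rho\ge x$. Let $\pi$ be the probability that it occurs at some
central step. Partitioning according to the first such step gives
$$\pi\ge(3/4-\pi)\,c_2\sum_{t:\,m_t\ge2}\frac{m_t}{5}\min\{1,m_t/x\}.$$
We may assume that $\Phi'>0$. Put $x=c_2\Phi'/(10\delta)$. If $x\ge\max_tm_t$, then
$\pi\ge2\delta(3/4-\pi)$, and so $\pi\ge\delta$. Otherwise
$\max_tm_t<1+10/c_2$, and $\Phi'/\delta$ is bounded by an absolute constant. The
theorem then follows from $\rho\ge1$.
\end{proof}

\begin{corollary}\label{colow}
Let $0<\delta\le1/4$, and let $F$ and $P$ be as in Theorem \ref{thlow}.

(i) For every tree partition with all $m_t\ge2$, some orthogonal compatible matrix $A$
has $\rho(FAP)\ge c\,\Phi_2/\delta$ with probability at least $\delta$.

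(ii) For $1\le b<n$, some orthogonal matrix $A$ of bandwidth $b$ has
$\rho(FAP)\ge c\,nb/\delta$ with probability at least $\delta$.
\end{corollary}

\begin{proof}
A nonzero term in the determinant of a compatible matrix matches each $\Omega_t$ with
$m_t$ columns. These columns are allowed arbitrary entries in $\Omega_t$. So, up to
fixed permutations, the matrices of Theorem \ref{thlow} are compatible, and
$\Phi'\ge\Phi_2/2$. For (ii) use $\lfloor n/(b+1)\rfloor$ blocks of order $b+1$ and one
smaller block if needed.
\end{proof}

\begin{remark}
Blocks of order 2 form a planar pattern. So, in the worst case over planar patterns,
the growth bound of Corollary \ref{coplan} is optimal up to logarithmic factors. With
a single block, the proof of Theorem \ref{thlow} shows that a Haar matrix $F$ has
$\rho(F)\ge cn^2$ with probability at least $1/4$.
\end{remark}

\subsection{Band multipliers lose a factor of the condition number}

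\begin{theorem}\label{thkappa}
Let $n\ge3$, and let $F$ be a random orthogonal matrix whose entry $(n,1)$ is zero.
There are matrices $A_\epsilon$ of bandwidth 2, for $0<\epsilon\le1$, with
$\|A_\epsilon\|=O(1)$ and $\|A_\epsilon^{-1}\|=O(1/\epsilon)$ as $\epsilon\to0$, and
with the following property. Almost surely, either $(FA_\epsilon)_{n-1,n-1}$ is
singular for all $\epsilon$, or its inverse has norm at least $c(F)/\epsilon^2$, where
$c(F)>0$ does not depend on $\epsilon$.
\end{theorem}

\begin{proof}
Let $f^T$ be the last row of $F$, so that $f_1=0$. Let $A(z)$ be the tridiagonal matrix
with $-z$ on the diagonal and ones next to it. Put $u(z)=A(z)^{-1}e_1$. The rational
function $u_1(z)$ has $n$ poles, because the eigenvalues of $A(0)$ are simple and its
eigenvectors have nonzero first coordinates.

If $(FA(z))_{n-1,n-1}$ is nonsingular, let $v(z)$ be the unique vector such that
$v_n=0$ and $A(z)v-e_1$ is a multiple of $f$. By Cramer's rule $v_1(z)$ has at most
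$n-1$ poles. So it equals $u_1(z)$ for only finitely many $z$. By Fubini's theorem we
can fix $z$ such that $A=A(z)$ is nonsingular and, almost surely, either the leading
block is singular or $v_1\ne u_1$.

Choose a unit vector $x$ in the span of $e_1$ and $e_2$ with $x^Tu=0$. Both $u$ and $v$
satisfy the equation $-zy_1+y_2=1$. So $v_1\ne u_1$ implies $x^Tv\ne0$. For a unit
vector $y$ put $D_y=I-(1-\epsilon)yy^T$, and define $A_\epsilon=D_{e_1}AD_x$. Since
$x^TA^{-1}e_1=0$, we have $\|A_\epsilon^{-1}\|=O(1/\epsilon)$.

The matrix $D_{e_1}$ fixes $f$, and $D_x$ preserves the hyperplane $y_n=0$. Hence the
leading blocks of order $n-1$ of $FA_\epsilon$ and $FA$ are singular simultaneously.
If they are nonsingular, put $v'=D_x^{-1}v/\epsilon$. Then $v'_n=0$, and
$A_\epsilon v'-e_1$ is a multiple of $f$. So the leading block of $FA_\epsilon$ maps
the first $n-1$ coordinates of $v'$ to a unit vector, while
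$\|v'\|\ge|x^Tv|/\epsilon^2$.
\end{proof}

\section{An Alternative for Dense Rows and Columns: Augmentation}\label{saug}

Theorem \ref{thsep} needs a bound on the number of nonzeros in a row and a column.
We can drop this bound if we allow a larger matrix. The construction is the tearing
of \cite{FR91}, a form of matrix stretching \cite{G90}.

\begin{theorem}\label{thaug}
Let $A$ be nonsingular with $\|A\|=1$. Suppose that the graph of its pattern has a
rooted tree decomposition with $N$ nonempty bags $X_t$ and at most $q$ children per
node. There is a matrix $K$, whose nonzeros are entries of $A$ and $\pm1$ in positions
determined by the decomposition, such that

(i) $K$ is compatible with a thick tree partition on the same tree, with
$\Phi_\beta=O(\sum_t|X_t|^\beta)$ for $\beta=1,2,3$;

(ii) $\kappa(K)=O(N^3\kappa(A))$;

(iii) $A^{-1}b$ is a subvector of $K^{-1}b'$, where $b'$ is $b$ padded with zeros.

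\noindent The constants depend only on $q$.
\end{theorem}

\begin{proof}
Put $Y_t=X_t\cap X_{\hat t}$, with $Y_t$ empty at the root. Let $A_t$ be the
$X_t\times X_t$ submatrix of $A$ with its $Y_t\times Y_t$ block replaced by zero. Put
$D=\diag(A_t)$, so that $\|D\|\le2$. Let $R$ map $\xi\in\R^n$ to the family
$x=(x_t)$ of its restrictions to the bags. Then $A=R^TDR$ and $\|R\|\le\sqrt N$.

Let $E$ map $x$ to the differences $x_{t,v}-x_{\hat t,v}$, for $v\in Y_t$. This is the
incidence matrix of a forest of degree at most $q+1$ whose trees have at most $N$
vertices. So $E$ has full row rank, its kernel is the range of $R$, and $\|E\|\le C$.
Summation along paths gives a right inverse of norm at most $N$, and thus
$\|E^+\|\le N$. Define
$$K_0=\begin{pmatrix}D&E^T\\E&O\end{pmatrix}.$$
The equations $Dx+E^Tf=b_1$ and $Ex=b_2$ have the unique solution
$$x=E^+b_2+RA^{-1}R^T(b_1-DE^+b_2),\qquad f=(E^+)^T(b_1-Dx).$$
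Hence $\|K_0^{-1}\|\le CN^3\|A^{-1}\|$. If $b_2=0$ and $b_1$ holds each entry of $b$
in one bag that contains its index, then $x=RA^{-1}b$.

Assign to the node $t$ the rows of $K_0$ that contain $A_t$, and the rows of $E$ that
belong to the children of $t$. The columns of $x_t$ and $f_t$ then meet only the blocks
$t$ and $\hat t$. So $t$ shares at most $2l_t$ columns, where
$l_t=|X_t|+\sum_s|X_s|$. Put $K=\diag(K_0,I)$, and give $16l_t$ rows and columns of
the identity block to the node $t$. This partition is thick and has $m_t=O(l_t)$.
\end{proof}

\begin{corollary}\label{coaug}
Let $A$ be nonsingular with $\|A\|=1$. Suppose that every $m$-vertex subgraph of the
graph of its pattern has treewidth $O(m^\alpha)$, where $1/2\le\alpha<1$. No bound on
the degrees is assumed. Then Theorem \ref{thmain} applies to an augmented matrix $K$
with $\kappa(K)=O(n^3\kappa(A))$, and with $\Phi_2$ and $\Phi_3$ as in Theorem
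\ref{thsep}(ii).
\end{corollary}

\begin{proof}
We process pairs $(X,Y)$ of disjoint vertex sets, where $X$ is nonempty and has all
its neighbors in $X\cup Y$. Initially $X$ is the set of all vertices. Apply (a) with
$g=100$ to the subgraph on $X\cup Y$, with one unit of weight spread over $X$ and, if
$Y$ is nonempty, one over $Y$. Create the bag $Y\cup Z$, adding one vertex of $X$ to
$Z$ if $Z$ is empty. For each part $H$ such that $X_s=(X\cap H)\setminus Z$ is
nonempty, process $(X_s,Y_s)$ as a child, where $Y_s=(Y\cap H)\cup Z$.

This yields a tree decomposition with $q=2g+1$. Since $|X_s|\le|X|/2$, it has at most
$2n$ nodes. We have $|Y_s|\le2|Y|/g+|Z|$ and $|Z|\le C(|X|^\alpha+|Y|^\alpha)$. As
$\alpha<1$, it follows that
$$\sum_s|Y_s|^\beta\le|Y|^\beta/2+C|X|^{\alpha\beta},\qquad\beta=2,3.$$
The summation in the proof of Theorem \ref{thsep} now bounds the sums of the squares
and the cubes of the bag sizes. Apply Theorem \ref{thaug}.
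\end{proof}

\section{Conclusions}\label{sconc}

Universal pre-processing for GENP need not destroy sparsity. On every class of
matrices defined by a thick tree partition of bounded degree, two layers of small Haar
matrices keep the factorization sparse. Their growth is optimal among oblivious real
orthogonal pre-multipliers, up to a factor $O(\log^2(2n/\delta))$.

We leave open whether this logarithmic factor can be removed, and whether dense rows
and columns can be handled without augmentation. It also remains to reduce the
constant factors in the fill, and to extend the analysis to rounding errors.

\end{document}
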